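# The Exact Error Exponent of Mean Estimation under Bounded Kurtosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Han, Jiang and Gao computed how likely one observation is to stray from its mean when its variance is $1$ and its kurtosis is at most $\kappa$. We ask the same question of the best estimator built from $n$ observations. For every $t>0$ and $\kappa>1$, the minimax probability of missing the mean by $t$ has exact order $\bar A(t,\kappa)^n/\sqrt n$, and we give $\bar A$ in closed form. The kurtosis bound improves the exponent if and only if $\kappa<1+4t^2$. In the tail regime $\bar A^2=\frac{1+t^2}{4t^2}V_1$, where $V_1$ is the worst-case tail of one observation. For $\kappa<(49-2\sqrt{13})/27$ there is a plateau on which a larger tolerance does not improve the exponent. For $\kappa\ge3$ the exponent is attained by Catoni's estimator with an explicit quartic in place of his quadratic, while on an open set of parameters every monotone estimator loses an exponential factor. For no $\kappa$ is one estimator optimal at all tolerances.

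## 1 Introduction

A variance bound is enough to estimate a mean with exponential confidence. From $n$ independent observations of variance $1$, an estimator of Catoni's type misses the mean by $t$ with probability at most $2(1+t^2)^{-n/2}$, and no estimator has a better exponent (Catoni, 2012; van Parys and Zwart, 2026). Heavy-tailed statistics often assumes more, namely that the noise belongs to

$$\mathcal C(\kappa)=\{Z:\ \mathbb EZ=0,\ \mathbb EZ^2=1,\ \mathbb EZ^4\le\kappa\}.$$

Li, Han, Jiang and Gao (2026) determined the worst-case tail $V_1(t,\kappa)=\sup_{Z\in\mathcal C(\kappa)}\mathbb P(Z\ge t)$ of this class. They found a "tongue" $\kappa\ge t^2-1+t^{-2}$ on which the fourth moment adds nothing to Cantelli's bound, a plateau, and the tail formula

$$V_1(t,\kappa)=\frac{\kappa-1}{(t^2-1)^2+\kappa-1}\qquad\text{for }t\ge c(\kappa):=\tfrac12\big(\sqrt{\kappa+3}+\sqrt{\kappa-1}\big).$$

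They then applied their bounds to two particular estimators, the sample mean and the median of means. We leave the estimator free and ask:

> *what is the smallest worst-case probability of missing the mean by $t$, over all estimators, when the noise lies in $\mathcal C(\kappa)$?*

Call this probability $\beta_n(t,\kappa)$. The closest result is due to van Parys and Zwart (2026), who treat centered classes defined by a single constraint $\mathbb E\phi(Z)\le B$. For such classes the exponent is given by the largest Hellinger affinity between two laws with means $\pm t$, and a monotone M-estimator attains it. Their theorem covers the variance alone or the fourth moment alone. It does not cover $\mathcal C(\kappa)$, and we show that both conclusions can fail there.

| Source | Assumption | Status | Base at $(t,\kappa)=(2,3)$ |
|---|---|---|---|
| Sample median, using $V_1$ | $\mathcal C(\kappa)$ | upper bound | $\sqrt{72}/11\approx0.771$ |
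| van Parys and Zwart (2026) | variance only | minimax | $1/\sqrt5\approx0.447$ |
| Proposition 5.2 | kurtosis, unknown variance | upper bound | $\sqrt{2/11}\approx0.426$ |
| **Theorem 3.3** | $\mathcal C(\kappa)$ | **minimax** | $\sqrt{5/88}\approx\mathbf{0.238}$ |

*Table 1. The error probability decays as the $n$-th power of the last column.*

**The map.** Let $A(t,\kappa)$ be the largest Hellinger affinity between two translates of laws in $\mathcal C(\kappa)$ with means $\pm t$. It has three regimes.

- **Regime I (two-point tongue).** If $\kappa\ge1+4t^2$, then $A=(1+t^2)^{-1/2}$.
- **Regime II (four points).** If $\kappa\le1+4t^2$ and $(\kappa-1)(3t^2-1)\le(1+t^2)(t^2-1)^2$, then
$$A^2=\frac{1+t^2}{4t^2}\cdot\frac{\kappa-1}{(t^2-1)^2+\kappa-1}.$$
- **Regime III (three points).** Otherwise
$$A=1-\frac{t^2}{1+t^2+h},\qquad h=\sqrt{\frac{(\kappa-1)t^2-(t^2-1)^2}{3t^2-1}}.$$

We prove that $\beta_n\asymp\bar A^n/\sqrt n$, where $\bar A(t,\kappa)=\max_{r\ge t}A(r,\kappa)$. The two functions differ only on a plateau, which exists exactly when $\kappa<\kappa_*:=(49-2\sqrt{13})/27\approx1.548$. On it,

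$$\bar A=A_{\mathrm p}(\kappa):=\frac12\left(1+\sqrt{\frac{2-\sqrt{7-3\kappa}}{4-\sqrt{7-3\kappa}}}\right).$$

**Three consequences.** First, for $\kappa<\kappa_*$ the minimax confidence radius jumps as the required confidence increases. Second, there are parameters at which no estimator that is nondecreasing in each observation has the optimal exponent. This excludes Catoni's estimator, the median of means and the trimmed mean. Third, for every $\kappa$ an optimal estimator must be told the tolerance $t$.

**The method.** A tail bound is certified by a polynomial lying above an indicator. An affinity bound is certified by a polynomial $F$ with $F(x)F(-x)\ge1$. In Regime II we build $F$ from the tail certificate of Li et al., using a Bézout identity between its square root and the mirror image of that root. The same polynomial yields the least favorable laws and the estimator.

**Related work.** Nishiyama (2020) found the largest affinity for given means and variances, which is our Regime I value. The exponent there is that of van Parys and Zwart. What is new is the extent of this regime and the answer outside it.

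Testing convex sets through their affinity, and building estimators from pairwise tests, go back to Le Cam (1973) and Birgé (1983); see also Huber (1968) and Juditsky and Nemirovski (2020). Kitamura and Otsu (2005) study the same large-deviation criterion in general moment models through empirical likelihood. Catoni (2012) and Devroye et al. (2016) use a kurtosis bound to handle an unknown variance, and Lee and Valiant (2022) obtain the sub-Gaussian constant without one. These three papers give sharp constants in the limit $t\to0$. To our knowledge, neither the affinity nor the exponent of $\mathcal C(\kappa)$ has been computed before.

**Contributions.**

- **(Complete map.)** The affinity and its plateau in closed form (Theorem 3.1, Proposition 3.2).
- **(Minimax error.)** The order of $\beta_n$ for every $(t,\kappa)$ (Theorem 3.3), and an explicit estimator with error probability at most $2A^n$ when $\kappa\ge3$ (Theorem 4.1).
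- **(Obstructions.)** The failure of monotone estimators and of estimators that do not depend on $t$ (Theorems 3.4 and 3.5).

**Organization.** Section 2 defines the certificates and Section 3 states the results. Section 4 describes the estimators, Section 5 gives two applications, and Section 6 discusses what remains open. Appendix A lists the external facts, Appendix B contains the proofs, and Appendix C works out three instances.

## 2 Setup: minimax error, affinities, and pair certificates

**The problem.** Fix $\kappa>1$, and let $\mathcal C_\theta$ be the set of laws of $\theta+Z$ with $Z\in\mathcal C(\kappa)$. Any other known variance is handled by rescaling. Define

$$\beta_n(t,\kappa)=\inf_{\hat\theta}\ \sup_{\theta\in\mathbb R,\ P\in\mathcal C_\theta}P^n\big(|\hat\theta-\theta|\ge t\big),$$

where $\hat\theta$ ranges over measurable functions of $X_1,\dots,X_n$. With $\operatorname{aff}(P,Q)=\int\sqrt{dP\,dQ}$, put

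$$A(t,\kappa)=\sup_{P\in\mathcal C_{-t},\ Q\in\mathcal C_t}\operatorname{aff}(P,Q),\qquad \bar A(t,\kappa)=\sup_{r\ge t}A(r,\kappa).$$

**Definition 2.1 (Pair certificate).** A *pair certificate* at $t$ is a positive polynomial

$$F(x)=\lambda_0+\lambda_1(x+t)+\lambda_2(x+t)^2+\lambda_4(x+t)^4,\qquad\lambda_4\ge0,$$

such that $F(x)F(-x)\ge1$ on $\mathbb R$. Its *value* is $\lambda_0+\lambda_2+\lambda_4\kappa$, and its *contact set* is $\{x:F(x)F(-x)=1\}$. A *witness* is a symmetric measure $\nu$ on the contact set such that $P=F(-x)\,\nu$ lies in $\mathcal C_{-t}$ and, if $\lambda_4>0$, has kurtosis exactly $\kappa$.

**Lemma 2.2 (Weak duality).** $A(t,\kappa)$ is at most the value of any pair certificate. If the certificate has a witness $\nu$, both equal $\nu(\mathbb R)$.

*Proof.* For $P\in\mathcal C_{-t}$ and $Q\in\mathcal C_t$, Cauchy–Schwarz gives

$$\operatorname{aff}(P,Q)\le\int\sqrt{F(x)F(-x)}\,\sqrt{dP\,dQ}\le\sqrt{\mathbb E_PF(X)\ \mathbb E_QF(-X)},$$

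and each expectation is at most the value. For a witness, $Q=F(x)\nu$ is the mirror image of $P$, so it lies in $\mathcal C_t$. Then $\operatorname{aff}(P,Q)=\nu(\mathbb R)=\mathbb E_PF$, which is the value. ∎

**Notation.** Throughout,

$$k=\kappa-1,\qquad s=1+t^2,\qquad\varepsilon=t^2-1,\qquad D=\varepsilon^2+k.$$

We often omit the argument $\kappa$. The letters $c_0$ and $C$ denote positive constants that depend only on $(t,\kappa)$ and may change from line to line.

## 3 Main results

### 3.1 The affinity map

**Theorem 3.1 (The affinity map).** Let $\kappa>1$ and $t>0$. In each case below, $F$ is a pair certificate that has a witness.

**(I)** If $k\ge4t^2$, then
$$A=\frac1{\sqrt s},\qquad F(x)=\frac{(s+tx)^2+s}{2s^{3/2}}.$$

**(II)** If $k\le4t^2$ and $k(3t^2-1)\le s\varepsilon^2$, put $U(x)=\varepsilon((x+t)^2-1)+k$ and $\gamma=\sqrt{kD/s}$. Then
$$A=\frac1{2t}\sqrt{\frac{sk}{D}},\qquad F(x)=\frac{U(x)^2+\gamma^2(2t+x)^2}{4tD\gamma}.$$

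**(III)** If $k\le4t^2$ and $k(3t^2-1)\ge s\varepsilon^2$, put
$$h=\sqrt{\frac{kt^2-\varepsilon^2}{3t^2-1}},\qquad R=\frac{\sqrt{s^2-h^2}}t,\qquad a=\frac{t^2}{s+h},\qquad\mu=\frac{a^2}{2(3t^2-1)}.$$
Then
$$A=1-a,\qquad F(x)=\frac{h+tx+ax^2+\mu x(x+4t)(x^2-R^2)}h.$$

The contact sets have two, at most four, and three points respectively. Moreover, $A<s^{-1/2}$ whenever $k<4t^2$.

*Proof sketch.* In each case $F(x)F(-x)-1$ factors explicitly. In Regime II it is a multiple of $H(x^2)^2$ for a quadratic $H$. The two inequalities defining the regime say that $H(0)\ge0\ge H(D/s)$, which is what is needed for a witness to exist. Appendix B.1 gives the details.

**Reading the map.** If $t\ge c(\kappa)$, then $t>1$ and $kt^2\le\varepsilon^2$. Since $3t^2-1\le st^2$, the whole tail regime of Li et al. lies in Regime II, and there

$$A(t,\kappa)^2=\frac{1+t^2}{4t^2}\,V_1(t,\kappa).$$

Neither tongue contains the other. For small $t$, kurtosis improves the tail of one observation but not the estimation exponent. At $t=1$ it never improves the tail, yet it improves the exponent for every $\kappa<5$.

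### 3.2 The plateau

When $\kappa$ is close to $1$, every law in $\mathcal C(\kappa)$ has two clusters near $\pm1$. A shift by $1$ separates two such laws almost completely, while a shift by $2$ brings two clusters together again. So the affinity need not decrease with $t$.

**Proposition 3.2 (The plateau).** If $\kappa\ge\kappa_*$, then $A$ is strictly decreasing in $t$ and $\bar A=A$. If $1<\kappa<\kappa_*$, then $A$ has exactly one local maximum. Its value is $A_{\mathrm p}(\kappa)$, and it is located at

$$t_2=\sqrt{\frac{8A_{\mathrm p}-6A_{\mathrm p}^2-1}{6A_{\mathrm p}^2}}<1.$$

There is a unique $t_1<t_2$ with $A(t_1)=A_{\mathrm p}$. We have $\bar A=A_{\mathrm p}>A$ on $(t_1,t_2)$, and $\bar A=A$ elsewhere.

### 3.3 The minimax error probability

**Theorem 3.3 (Minimax error).** For every $\kappa>1$ and $t>0$ there are $c_0,C>0$ such that, for all $n\ge1$,

$$c_0\,\frac{\bar A(t,\kappa)^n}{\sqrt n}\ \le\ \beta_n(t,\kappa)\ \le\ C\,\frac{\bar A(t,\kappa)^n}{\sqrt n}.$$

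The lower bound comes from a witness at the worst separation $2r\ge2t$. The upper bound is attained by Algorithm 1 below.

### 3.4 Two obstructions

Call an estimator *monotone* if it is nondecreasing in each observation.

**Theorem 3.4 (Monotone estimators).** Suppose that both inequalities of Regime II are strict, that $t<1$, and that $kD<4t^2s\varepsilon^2$. Then there is $A'>A(t,\kappa)$ such that every monotone estimator has worst-case error probability at least $c_0(A')^n/\sqrt n$.

The hypotheses hold near $(t,\kappa)=(\frac12,\frac85)$, where $kD=0.6975<45/64=4t^2s\varepsilon^2$. Since $\frac85>\kappa_*$, we have $\bar A=A$ there, so monotonicity costs an exponential factor.

**Theorem 3.5 (Dependence on the tolerance).** Let $\kappa>1$, and let $t_c=\frac12\sqrt{\kappa-1}$ be the edge of the tongue. For every sufficiently small $\eta>0$ there is $\zeta>0$ with the following property. For all large $n$, every estimator satisfies

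$$\sup_{\theta,\ P\in\mathcal C_\theta}P^n\big(|\hat\theta-\theta|\ge t\big)\ge e^{\zeta n}\beta_n(t,\kappa)$$

for at least one of $t=t_c-\eta$ and $t=t_c+\eta$.

## 4 From certificates to estimators

On most of the map a single estimating equation suffices. The construction is Catoni's, with $F$ replacing his $1+x+x^2/2$.

**Theorem 4.1 (A quartic Catoni estimator).** Suppose that $\kappa\ge3$, or $t\ge1$, or $\kappa>1+4t^2$. Let $F$ be the certificate of Theorem 3.1, and put

$$\psi(x)=\operatorname{sgn}(x)\log F(|x|),\qquad\hat\theta=\sup\Big\{m:\sum_i\psi(X_i-m)\ge0\Big\}.$$

Then $P^n(|\hat\theta-\theta|\ge t)\le2A(t,\kappa)^n$ for all $n$, all $\theta$ and all $P\in\mathcal C_\theta$.

In general we compare candidates at every separation. Let $F_r$ be the certificate at tolerance $r$. On a regime boundary, use the regime that lies to the right of $r$. Put

$$g_r(z)=\frac12\log\frac{F_r(z-r)}{F_r(r-z)},\qquad T=\max(t,1)+1.$$

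**Algorithm 1 (Pairwise elimination).**

1. Let $S$ be the set of $m\in\mathbb R$ such that, for both signs,
$$\sup_{t\le r<T}\ \sum_i g_r\big(\pm(X_i-m)\big)<0\qquad\text{and}\qquad\prod_iF_T\big(\pm(X_i-m)-T\big)<1.$$
2. Output $\frac12(\inf S+\sup S)$, or $0$ if $S$ is empty.

Appendix B.4 shows that $S$ has diameter at most $2t$ for every sample, and that it omits the true mean with probability at most $C\bar A^n/\sqrt n$.

## 5 Applications

**Minimax confidence radii.** Inverting the map gives the best radius at confidence $1-\alpha^n$.

**Corollary 5.1.** For $0<\alpha<1$,
$$\lim_{n\to\infty}\inf\{t:\beta_n(t,\kappa)\le\alpha^n\}=\min\{t:\bar A(t,\kappa)\le\alpha\}.$$

The limit equals the variance-only radius $\sqrt{\alpha^{-2}-1}$ exactly when $\alpha\ge2/\sqrt{\kappa+3}$. As $\alpha\to0$ it is asymptotic to $((\kappa-1)/(4\alpha^2))^{1/4}$. For $\kappa<\kappa_*$ it jumps from $t_1$ to $t_2$ when $\alpha$ drops below $A_{\mathrm p}$.

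**Unknown variance.** In the tail regime, the worst-case tail of one observation also bounds the error of an estimator that is not told the scale.

**Proposition 5.2.** Let $t\ge c(\kappa)$. There is an estimator depending only on $(n,t,\kappa)$ such that, for every law with mean $\theta$, variance $\sigma^2>0$ and kurtosis at most $\kappa$,
$$\mathbb P\big(|\hat\theta-\theta|\ge t\sigma\big)\le2\,V_1(t,\kappa)^{n/2}.$$

By Theorem 3.3, not knowing the variance therefore raises the base of the exponential by a factor of less than $2$ in this regime.

## 6 Discussion

**What the map says.** Once the variance is known, a kurtosis bound changes the exponent only at failure probabilities below $(4/(\kappa+3))^{n/2}$. The estimation problem is also algebraically simpler than the tail problem. Li et al. show that $V_1$ has no formula in square roots in its central regime, whereas every value of $\bar A$ has one.

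**Limitations.** The constants in Theorem 3.3 depend on $(t,\kappa)$, so the theorem does not describe tolerances that shrink with $n$. We do not analyze the running time of Algorithm 1. Theorems 3.4 and 4.1 do not locate the full boundary of the region where monotone estimators are optimal.

**Open directions.** For unknown variance in the tail regime, we only bracket the base between $A$ and $\sqrt{V_1}$. Its exact value is open. So is the exponent when the skewness is also known.

# Appendix

## A External and auxiliary facts

**Fact A.1 (Compactness).** $\mathcal C(\kappa)$ is weakly compact. This follows from Prokhorov's theorem, uniform integrability of $Z^2$, and lower semicontinuity of $\mathbb EZ^4$.

**Fact A.2 (Consequences of Berry–Esseen).** Let $S_n$ be a sum of $n$ i.i.d. variables bounded in absolute value by $b$, with variance at least $\eta>0$.

1. Every unit interval contains $S_n$ with probability at most $C(b,\eta)/\sqrt n$.
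2. If the variables are centered, then $\inf_n\sqrt n\,\mathbb Ee^{-|S_n|}>0$.

For the second claim, apply Berry–Esseen to a long fixed interval around $0$.

**Fact A.3 (Ming et al., 2026, Theorem 3.3).** If $E_1,\dots,E_n$ are independent and nonnegative with means at most $1$, then for every $B>0$,
$$\mathbb P\Big(\max_{0\le w\le1}\prod_i(1-w+wE_i)\ge B\Big)\le\frac1B.$$
This is used only for Proposition 5.2.

## B Deferred proofs

### B.1 The affinity map (Theorem 3.1)

By Lemma 2.2 it suffices to verify each certificate and exhibit a witness. We use Lagrange's identity
$$(p^2+q^2)(p'^2+q'^2)=(pq'+qp')^2+(pp'-qq')^2.$$
Also, a law on $\{0,\pm R\}$ with mean $-t$ and second moment $s$ has variance $1$, third moment $-tR^2$ and fourth moment $sR^2$. Hence
$$\mathbb E(X+t)^4=1+4t^2-(R^2-s)(3t^2-1).\tag{B.1}$$

**Regime I.** Lagrange's identity gives
$$F(x)F(-x)=1+\frac{t^4(s-x^2)^2}{4s^3}.$$
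The contact points are $\pm\sqrt s$, where $F=\sqrt s\pm t$. Let $\nu$ give each of them mass $1/(2\sqrt s)$. Then $P(\pm\sqrt s)=\frac12(1\mp t/\sqrt s)$. This law has mean $-t$ and second moment $s$, and by (B.1) its kurtosis is $1+4t^2\le\kappa$.

**Regime II.** Here $\varepsilon\ne0$, since $t=1$ would force $2k\le0$. The polynomial $U$ is even in $x+t$, so $F$ has the form required by Definition 2.1. From $U(x)=\varepsilon x^2+2t\varepsilon x+D$ we obtain the Bézout identity
$$U(x)(2t-x)+U(-x)(2t+x)=4tD.\tag{B.2}$$
Lagrange's identity then gives
$$F(x)F(-x)=1+\frac{H(x^2)^2}{(4tD\gamma)^2},\qquad H(x^2):=U(x)U(-x)-\gamma^2(4t^2-x^2).$$
So $F$ is a pair certificate. Explicitly, $H(v)=(\varepsilon v+D)^2-4t^2\varepsilon^2v-\gamma^2(4t^2-v)$, and
$$H(0)=\frac Ds\big(s\varepsilon^2-k(3t^2-1)\big)\ge0,\qquad H\Big(\frac Ds\Big)=\frac{D^2}{s^2}(k-4t^2)\le0.$$
Thus $H$ has roots $0\le v_1\le D/s\le v_2$. Choose a symmetric measure $\nu$ on $\{\pm\sqrt{v_1},\pm\sqrt{v_2}\}$ with
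$$\nu(\mathbb R)=\rho:=\frac k{2t\gamma}=\frac1{2t}\sqrt{\frac{sk}D},\qquad\int x^2\,d\nu=\frac{\rho D}s.$$

On the contact set, combining $H(x^2)=0$ with (B.2) and $U(x)-U(-x)=4t\varepsilon x$ gives
$$D\gamma F(x)=\varepsilon xU(x)+\gamma^2(2t+x),\tag{B.3}$$
$$\gamma(2t+x)F(-x)=U(-x),\qquad U(x)F(-x)=\gamma(2t-x).$$
Integrate these against $\nu$, using its symmetry. For $P=F(-x)\nu$ we find
$$P(\mathbb R)=\frac{2t\rho\,(\varepsilon^2D/s+\gamma^2)}{D\gamma}=\frac{2t\rho D}{s\gamma}=1,\qquad\int(2t+x)\,dP=\frac{\rho D(\varepsilon+s)}{s\gamma}=t,$$
$$\int U\,dP=2t\gamma\rho=k,\qquad\int U^2\,dP=\gamma\int(2t-x)U(x)\,d\nu=2tD\gamma\rho=kD.$$
The last integral uses (B.2). In order, these four equations say that $P$ is a probability law, that its mean is $-t$, that its variance is $1$, and that its kurtosis is $\kappa$.

**Regime III.** The second defining inequality forces $3t^2>1$ and gives $kt^2-\varepsilon^2\ge\varepsilon^4/(3t^2-1)$. Therefore $h$ is real and
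$$h\ge\frac{\varepsilon^2}{3t^2-1},\qquad s-h^2=\frac{t^2(4t^2-k)}{3t^2-1}\ge0.\tag{B.4}$$
Also $h>0$, since $h^2=k/2$ when $\varepsilon=0$. The two leading terms of $F$ are a positive multiple of $x^4+4tx^3$, so $F$ has no cubic term in $x+t$.

Put $v=x^2$ and $w=v-R^2$. The even and odd parts of $hF$ are $h+av+\mu vw$ and $tx(1+4\mu w)$. Since $aR^2=s-h$ and $a(s+h)=t^2$, we have $h+av=s+aw$ and $(h+av)^2-t^2v-h^2=a^2vw$. Hence
$$h^2\big(F(x)F(-x)-1\big)=vw\big[a^2-2\mu(3t^2-1)\big]+\mu^2vw^2\Big[v+\frac{2a}\mu-16t^2\Big].$$
The first bracket vanishes by the choice of $\mu$. In the second,
$$\frac{2a}\mu-16t^2=\frac4{t^2}\big((3t^2-1)h-\varepsilon^2\big)\ge0$$
by (B.4). So $F(x)F(-x)\ge1$, with contact set $\{0,\pm R\}$. As $F(0)=1$ and $F$ has no real zero, $F$ is positive.

By (B.4), $R^2-s=(4t^2-k)/(3t^2-1)\ge0$. Take $\nu(0)=1-s/R^2$ and $\nu(\pm R)=h/(2R^2)$. Since $F(\pm R)=(s\pm tR)/h$, we get $P(\pm R)=(s\mp tR)/(2R^2)$. Thus $P$ has mass $1$, mean $-t$ and second moment $s$. By (B.1) its kurtosis is $\kappa$. Finally $\nu(\mathbb R)=1-(s-h)/R^2=1-a$.

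**Strictness.** The values in Regimes II and III can be written respectively as
$$A^{-2}=s+\frac{\varepsilon^2(4t^2-k)}{sk}\qquad\text{and}\qquad A=\frac{1+h}{s+h}.\tag{B.5}$$
The second expression has positive derivative in $h$ and equals $s^{-1/2}$ at $h=\sqrt s$. Together with (B.4), this gives $A<s^{-1/2}$ for $k<4t^2$. ∎

### B.2 The plateau (Proposition 3.2)

The three regimes are closed and cover all parameters, so $A$ is continuous. Put $y=t^2$. The function $k(3y-1)-(1+y)(1-y)^2$ is negative on $(0,\frac13]$, concave on $[\frac13,\infty)$, positive at $1$, and negative for large $y$. So it is nonnegative exactly on an interval $[y_-,y_+]$ with $\frac13<y_-<1<y_+$. Off the tongue, this interval is Regime III.

The endpoints solve $k=K(y):=(1+y)(1-y)^2/(3y-1)$, and $K$ is decreasing on $(\frac13,1)$. Let $y_*=(\sqrt{13}-2)/3$ be the positive root of $3y^2+4y-3$. Then $K(y_*)=\kappa_*-1$, so $\kappa<\kappa_*$ if and only if $y_->y_*$.

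**Derivatives.** In Regime II, $dA/dy$ has the sign of
$$N_2=4y-y^2-2y^3-\kappa.$$
This function is concave, increasing on $[0,\frac23]$, and negative at $0$ and on $[1,\infty)$.

Consider the Regime III formula on all of $[y_-,y_+]$, and put $\ell=A/(1-A)=(1+h)/y$. Substituting $h=\ell y-1$ into the definition of $h$ gives
$$3\ell^2y^2-(\ell^2+6\ell-1)y+2\ell+1=k.\tag{B.6}$$
Differentiating,
$$2(3y-1)h\,\ell'=N_3:=\ell^2+6\ell-1-6\ell^2y.$$
At any zero of $N_3$ we have $\ell'=0$, hence $N_3'=-6\ell^2<0$. So $N_3$ has at most one zero, and it crosses downward there. At $y=y_\pm$ we have $\ell=(1+y)/(3y-1)$, and substitution gives
$$N_2=y(3y-1)N_3=\frac{2y(1-y)(3y^2+4y-3)}{3y-1}.$$
Both $N_2$ and $N_3$ are therefore negative at $y_+$. At $y_-$ they have the sign of $y_--y_*$.

**The case $\kappa\ge\kappa_*$.** Now $y_-\le y_*<\frac23$. So $N_2<0$ on $(0,y_-)$ and $N_3<0$ on $(y_-,y_+]$. Hence $A$ is strictly decreasing. Its right derivative is negative except when $\kappa=\kappa_*$ and $y=y_*$, and at that point its right second derivative is negative.

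**The case $\kappa<\kappa_*$.** The tongue ends at $k/4<y_-$. On $(0,y_-)$ the function $N_2$ changes sign once, upward. On $(y_-,y_+)$ the function $N_3$ changes sign once, downward. Starting from $A(0^+)=1$, the affinity thus decreases, rises to a nondegenerate maximum at a point $t_2$ interior to Regime III, and then decreases.

At $t_2$ we have $y=(\ell^2+6\ell-1)/(6\ell^2)$. With $v=(\ell-1)^2/\ell$, equation (B.6) becomes $12k=v(8-v)$. The inequality $y>\frac13$ means $v<4$, so $v=4-2\sqrt{7-3\kappa}$. Also $\ell>\ell(y_-)>1$, which gives $t_2<1$ and
$$2A-1=\frac{\ell-1}{\ell+1}=\sqrt{\frac v{v+4}}.$$
This is the formula for $A_{\mathrm p}$. The formula for $t_2$ follows from $\ell=A_{\mathrm p}/(1-A_{\mathrm p})$, and the claims about $t_1$ and $\bar A$ follow from the shape of $A$. ∎

We record one consequence. Let $\mathcal R$ be the set of maximizers of $A$ on $[t,\infty)$. Its only possible elements are $t$ and $t_2$. At each element, $A$ falls off at least quadratically within $[t,\infty)$. By compactness,
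$$A(r)\le\bar A(t)\exp\big(-c_0\operatorname{dist}(r,\mathcal R)^2\big)\qquad(t\le r\le T).\tag{B.7}$$

### B.3 The quartic Catoni estimator (Theorem 4.1)

We first show that, under the hypotheses, $F$ has nonnegative coefficients as a polynomial in $x$. This is clear in Regime I, and in Regime II when $t>1$. If $k\ge2$, $t<1$ and $k\le4t^2$, then $t^2\ge\frac12$ and $k(3t^2-1)\ge1>s\varepsilon^2$, so we are in Regime III.

In Regime III only the coefficients $F_1,F_2$ of $x,x^2$ need checking. Expanding $F(x)F(-x)\ge1$ at $0$ gives $2F_2\ge F_1^2$. Next, $F_1=t(1-4\mu R^2)/h$ is nonnegative exactly when
$$(5t^2-1)h\ge1-t^4.$$
This is immediate for $t\ge1$. If $t<1$ and $k\ge2$, then $h^2\ge(4t^2-1-t^4)/(3t^2-1)\ge1$, so the left side is at least $\frac32$.

Since $F(0)\ge1$, the function $\psi$ is therefore odd and strictly increasing. Also $e^\psi\le F$, because $1/F(|x|)\le F(x)$ for $x<0$.

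If $\hat\theta\ge\theta+t$, then $\sum_i\psi(X_i-m)\ge0$ for every $m<\theta+t$. Hence $\prod_iF(X_i-m)\ge1$ for these $m$, and by continuity also for $m=\theta+t$. At that point each factor has expectation at most $A$. Markov's inequality bounds the probability by $A^n$. The other side is symmetric. ∎

### B.4 The minimax error (Theorem 3.3)

**Lemma B.1 (Two-point bound).** Let $P\ne Q$ be mirror images with the same finite support. There is $c'>0$, depending only on $P$, such that every estimator satisfies
$$P^n(\hat\theta\ge0)+Q^n(\hat\theta<0)\ge c'\operatorname{aff}(P,Q)^n/\sqrt n.$$

*Proof.* The left side is at least $\sum\min(P^n,Q^n)=\operatorname{aff}(P,Q)^n\,\mathbb Ee^{-|S_n|}$. Here $S_n$ is a sum of independent copies of $\frac12\log(Q/P)$ under the law proportional to $\sqrt{PQ}$. The summands are bounded, symmetric and nonconstant, so Fact A.2 applies. ∎

**Lower bound.** Apply the lemma to the witness pair at any $r\in\mathcal R$. The means are $\mp r$ with $r\ge t$, so each of the two events is an error of size at least $t$.

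For the upper bound we analyze Algorithm 1. The proof combines exponential tilting in the manner of Bahadur and Ranga Rao (1960) with an upcrossing estimate. Write $\bar A=\bar A(t)$. We may assume $n\ge2$.

**Step 1: $S$ has diameter at most $2t$.** Suppose $m,m'\in S$ and $m'-m=2r\ge2t$. If $r<T$, then $g_r(X_i-m)+g_r(m'-X_i)=0$ for each $i$, so the two sums cannot both be negative.

Now let $r\ge T$. By B.3, $F_T$ has nonnegative coefficients. If $x\ge x'$ and $x+x'\ge0$, then $x\ge|x'|$, so $F_T(x)F_T(x')\ge F_T(-x')F_T(x')\ge1$. Apply this to $X_i-m-T$ and $m'-X_i-T$. It shows that the two products cannot both be less than $1$.

**Step 2: reduction to one interval.** Cut $[t,T]$ at the regime boundaries into finitely many compact intervals $J=[r_0,r_1]$ with $r_0<r_1$. On each, use the formula of its regime up to the endpoints. Then $F_r$ is positive, has constant degree, and has coefficients that are smooth in $r$. So $g_r$, $\partial_zg_r$, $\partial_rg_r$ and $\partial_r^2g_r$ are bounded on $J\times\mathbb R$.

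In particular $S$ is open. The estimator is therefore measurable, and $\theta\in S$ implies $|\hat\theta-\theta|<t$.

Put $Z_i=X_i-\theta$. Since $\mathcal C(\kappa)$ is closed under reflection, it suffices to treat the plus sign. The product test eliminates $\theta$ with probability at most $A(T)^n$, and $A(T)<\bar A$. It remains to show, uniformly over $\mathcal C(\kappa)$, that
$$\mathbb P\Big(\sup_{r\in J}L(r)\ge0\Big)\le\frac{C\bar A^n}{\sqrt n},\qquad L(r)=\sum_ig_r(Z_i).\tag{B.8}$$

We have $e^{g_r(z)}\le F_r(z-r)$, with equality exactly when $z-r$ is a contact point. Hence
$$M(r):=\mathbb Ee^{g_r(Z)}\le A(r)\le\bar A.$$
Also $M\ge c_0$ and $|M'|,|M''|\le C$. Let $\mathbb E_r$ denote expectation when each $Z_i$ is tilted by the density $e^{g_r}/M(r)$.

**Step 3: nearly extremal laws.** We claim that there is $\eta\in(0,\bar A)$, independent of the law, such that $M(r)\ge\bar A-\eta$ implies
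$$\operatorname{Var}_r\big(g_r(Z)\big)\ge\eta\qquad\text{and}\qquad M'(r)_+^2\le C\big(\bar A-M(r)\big).\tag{B.9}$$

Both $M$ and the tilted variance are jointly continuous in $r$ and the law. If the first claim failed, Fact A.1 would give $r\in J$ and a law for which $g_r(Z)=\log\bar A$ almost surely. Then $M(r)=A(r)=\bar A$, so $Z-r$ is almost surely a contact point at which $F_r=\bar A<1$.

As $Z$ has variance $1$, there are at least two such points. At their negatives $F_r=1/\bar A$, and these four points exhaust the contact set. The witness $\nu$ at $r$ would then satisfy
$$1=\int F_r\,d\nu=\bar A\cdot\frac{\bar A+1/\bar A}2<1,$$
a contradiction.

For the second claim, note that $r_1\notin\mathcal R$, since $t_2$ is less than $T$ and interior to a regime. After decreasing $\eta$, the condition $M(r)\ge\bar A-\eta$ forces $r\le r_1-\eta$. Taylor's formula gives $\bar A\ge M(r)+uM'(r)-Cu^2$ for $0\le u\le\eta$. Take $u$ to be a sufficiently small constant multiple of $M'(r)_+$.

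**Step 4: upcrossings.** If $L$ starts below $-1$ and reaches $0$, it crosses $[-1,0]$ upward. Therefore
$$\mathbf 1\Big\{\sup_JL\ge0\Big\}\le\mathbf 1\{L(r_0)\ge-1\}+\int_J\mathbf 1\{-1\le L(r)\le0\}\,L'(r)_+\,dr.\tag{B.10}$$
Take expectations. By Markov's inequality and $|L'|\le Cn$, the values of $r$ with $M(r)<\bar A-\eta$ contribute at most $Cn(\bar A-\eta)^n$ to either term. We may thus assume (B.9).

For the first term, summing Fact A.2 over unit intervals gives
$$\mathbb P(L(r_0)\ge-1)=M(r_0)^n\,\mathbb E_{r_0}\big[e^{-L(r_0)};\,L(r_0)\ge-1\big]\le C\bar A^n/\sqrt n.$$

For the integrand, split the sample into two halves. Since $\mathbb E_r\,\partial_rg_r(Z)=M'/M$, we can write $L'=nM'/M+W_1+W_2$, where $W_j$ is a sum of bounded $\mathbb E_r$-centered terms over half $j$. Thus $\mathbb E_r|W_j|\le C\sqrt n$.

Conditionally on half $j$, the tilted probability that $L\in[-1,0]$ is at most $C/\sqrt n$, by Fact A.2 applied to the other half. Consequently
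$$\mathbb E\big[\mathbf 1\{-1\le L\le0\}L'_+\big]\le CM^n\big(1+\sqrt n\,M'_+\big)\le CM^n\Big(1+\sqrt{n(\bar A-M)}\Big)\le C(\bar AM)^{n/2}.$$
The last step uses $M/\bar A\le e^{-(\bar A-M)}$. By $M(r)\le A(r)$ and (B.7), the integral over $J$ is at most
$$C\bar A^n\int_Je^{-c_0n\operatorname{dist}(r,\mathcal R)^2}\,dr\le C\bar A^n/\sqrt n.$$
This proves (B.8) and the theorem. ∎

### B.5 The two obstructions

**Proof of Theorem 3.4.** Use the witness $(P,Q)$ of Regime II. The strict inequalities give $0<v_1<D/s<v_2$, so all four atoms have positive mass. By (B.3), on the contact set,
$$D\gamma\big(F(x)-F(-x)\big)=2\varepsilon^2x(x^2-v_0),\qquad v_0:=-\frac{\varepsilon D+\gamma^2}{\varepsilon^2}.$$
Substitution gives $H(v_0)=(D/\varepsilon)(4t^2\varepsilon^2-\gamma^2)$. This is negative, because $\varepsilon<0$ and $\gamma^2<4t^2\varepsilon^2$. Hence $v_1<v_0$. With $x_1=\sqrt{v_1}$, it follows that $P(x_1)>P(-x_1)$.

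Let $P'$ be obtained from $P$ by replacing these two masses with their average, and let $Q'$ be its mirror image. Then $P'$ is stochastically smaller than $P$, and $Q'$ is stochastically larger than $Q$. By the strict AM–GM inequality, $A':=\operatorname{aff}(P',Q')>A$. For a monotone estimator,
$$P^n(\hat\theta\ge0)+Q^n(\hat\theta<0)\ge(P')^n(\hat\theta\ge0)+(Q')^n(\hat\theta<0).$$
Lemma B.1 applied to $(P',Q')$ finishes the proof. ∎

**Proof of Theorem 3.5.** Put $I(t)=-\log A(t)$. By (B.4) and (B.5), $I$ is smooth on each side of $t_c$, and its one-sided derivatives there satisfy $0<I'_-<I'_+$. Since $A(r)\le(1+r^2)^{-1/2}$ for all $r$, with equality at $t_c$, we also have $\bar A=A$ near $t_c$.

Let $(P,Q)$ be the Regime I witness at $t_c$. The positive atom has mass $p<\frac12$ under $P$ and $1-p$ under $Q$. Write $\mathrm{kl}$ for the Bernoulli divergence and $b=\log((1-p)/p)$. For $x=\frac12+u$,
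$$\mathrm{kl}(x,p)=I(t_c)+bu+O(u^2),\qquad\mathrm{kl}(x,1-p)=I(t_c)-bu+O(u^2).$$
Choose $bu=-\eta(I'_-+I'_+)/2$. For small $\eta$ this gives
$$\mathrm{kl}(x,p)<I(t_c-\eta),\qquad\mathrm{kl}(x,1-p)<I(t_c+\eta).\tag{B.11}$$

Consider the samples with exactly $\lfloor nx\rfloor$ positive entries. Both $P^n$ and $Q^n$ are uniform on this set. By Stirling's formula, they give it masses $e^{-n\,\mathrm{kl}(x,p)+O(\log n)}$ and $e^{-n\,\mathrm{kl}(x,1-p)+O(\log n)}$.

If $\hat\theta\ge-\eta$ on at least half of these samples, then on that half it misses the mean of $P$ by at least $t_c-\eta$. Otherwise, on at least half of them it misses the mean of $Q$ by at least $t_c+\eta$. In either case (B.11) and Theorem 3.3 give the claim. ∎

### B.6 Applications, proved

**Proof of Corollary 5.1.** The function $\bar A$ is continuous and nonincreasing, with limits $1$ and $0$, so the minimum $t_\alpha$ exists. By Theorem 3.3, $\beta_n(t_\alpha)\le\alpha^n$ for large $n$. For each $t<t_\alpha$, the same theorem gives $\beta_n(t)>\alpha^n$ for large $n$. Since $\beta_n$ is nonincreasing in $t$, the claim follows. ∎

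**Proof of Proposition 5.2.** Here $0<k\le\varepsilon$. The function
$$f(z)=\frac{\big(\varepsilon(z_+^2-1)+k\big)_+}{\sqrt{kD}}$$
is convex, nondecreasing, and zero for $z\le0$. It satisfies $f(t)^2=D/k=1/V_1$. For $Z\in\mathcal C(\kappa)$,
$$\mathbb Ef(Z)^2\le\frac{\mathbb E\big(\varepsilon(Z^2-1)+k\big)^2}{kD}\le1.$$

Put $B=V_1^{-n/2}>1$. For $m\in\mathbb R$ and $u>0$, define
$$W_\pm(m,u)=\max_{0\le w\le1}\prod_i\Big(1-w+w\,f\big(\pm(X_i-m)/u\big)^2\Big).$$
Let $S_+=\{m+tu:W_+(m,u)<B\}$ and $S_-=\{m-tu:W_-(m,u)<B\}$. Both sets are open. They are nonempty because $W_+=1$ when $m\ge\max_iX_i$, and $W_-=1$ when $m\le\min_iX_i$.

We claim that $S_-$ lies entirely to the left of $S_+$. Suppose $m+tu\le m'-tu'$. Put $w=u/(u+u')$, $z=(X_i-m)/u$ and $z'=(m'-X_i)/u'$. Then $wz+(1-w)z'\ge t$. Cauchy–Schwarz, convexity and monotonicity give
$$\big(1-w+wf(z)^2\big)\big(w+(1-w)f(z')^2\big)\ge\big(wf(z)+(1-w)f(z')\big)^2\ge f(t)^2.$$
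Multiplying over $i$ yields $W_+(m,u)\,W_-(m',u')\ge B^2$. This proves the claim.

Take $\hat\theta=\inf S_+$, which is measurable because rational $(m,u)$ suffice. If both $W_\pm(\theta,\sigma)<B$, then $\theta-t\sigma<\hat\theta<\theta+t\sigma$. By Fact A.3, each of these two conditions fails with probability at most $1/B$. ∎

## C Worked instances

**Regime II at $(t,\kappa)=(2,3)$.** With $z=x+2$, we have $U=3z^2-1$, whose square is the tail certificate of Li et al. up to a constant. Here $\gamma^2=22/5$ and
$$F=\frac{(3z^2-1)^2+\frac{22}5(z+2)^2}{88\gamma}.$$
Its value is $(22+22)/(88\gamma)=\sqrt{5/88}$. The contact points are the four roots of $45x^4-368x^2+253$.

**Regime III at $(t,\kappa)=(1,3)$.** Here $h=1$ and $R^2=3$. With $z=x+1$,
$$F=\frac{x^4+4x^3+9x^2+24x+36}{36}=\frac{z^4+3z^2+14z+18}{36},$$
$$F(x)F(-x)-1=\frac{x^2(x^2-3)^2(x^2+8)}{1296}.$$
The value is $(3+3+18)/36=\frac23$. The law with mass $\frac13$ at $0$ and masses $(2\mp\sqrt3)/6$ at $\pm\sqrt3$ has affinity $\frac23$ with its mirror image. So the mean can be located to within one standard deviation with failure probability at most $2(2/3)^n$, and the base $\frac23$ is optimal.

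**The plateau at $\kappa=21/16$.** Here $\sqrt{7-3\kappa}=\frac74$, so $A_{\mathrm p}=\frac23$ and $t_2=\sqrt{5/8}\approx0.791$, while $t_1\approx0.503$. For every tolerance between these two numbers, the minimax error probability has order $(2/3)^n/\sqrt n$.
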